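# Succinctness and Combined Complexity of Ontology-Mediated Queries via Constraint Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Kikot, Kontchakov, Podolskii and Zakharyaschev classified OWL 2 QL ontology-mediated queries by the depth of the ontology and the shape of the conjunctive query. For each class they found the combined complexity of query answering and settled the existence of polynomial-size constant-free rewritings, up to open problems of circuit complexity in the first-order case. We give a short proof of their whole classification, with binary constraint networks in place of hypergraph programs. The upper bounds come from viewing a rewriting as a network on the graph of the query. All the size lower bounds for ontologies of depth 2 come from one gadget of five atoms, which turns any network into a query on a subdivision of its graph.

## 1 Introduction

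### 1.1 Ontology-based data access

In ontology-based data access [20], queries are answered over data together with a logical theory. Take, for example, the ontology $\mathcal T$ with the axioms

$$\mathit{Editor}(x)\to\exists y\,\mathit{handles}(x,y),\qquad \exists x\,\mathit{handles}(x,y)\to \mathit{Paper}(y)$$

and the conjunctive query (CQ) $q(x)=\exists y\,(\mathit{handles}(x,y)\land\mathit{Paper}(y))$. The answers to the *ontology-mediated query* (OMQ) $(\mathcal T,q)$ can be found by evaluating its *rewriting* $\mathit{Editor}(x)\lor\exists y\,\mathit{handles}(x,y)$ over the data alone. Every OMQ with an OWL 2 QL ontology has first-order (FO), positive existential (PE) and nonrecursive datalog (NDL) rewritings [8, 2].

### 1.2 Succinctness and complexity

How long must these rewritings be, and how hard is it to answer an OMQ by any method? Building on [15, 16, 6], Bienvenu et al. [5] answered both questions as follows (their Fig. 2).

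**Theorem 1** ([5]). *Fix $d\ge2$, $\ell\ge2$ and $t\ge1$. For each class of OWL 2 QL OMQs below, constant-free rewritings have the indicated size, and OMQ answering is complete for the indicated class in combined complexity. The rewritings that are unconditionally of polynomial size can be constructed in polynomial time.*

| depth | CQs | PE | NDL | polynomial FO | answering |
|---|---|---|---|---|---|
| $\le1$ | trees with $\le\ell$ leaves | poly $\Pi_4$ | poly | yes | NL |
| $\le1$ | trees | poly $\Pi_4$ | poly | yes | LOGCFL |
| $\le1$ | treewidth $\le t$ | poly | poly | yes | LOGCFL |
| $\le1$ | all | superpoly | poly | iff NL/poly ⊆ NC¹ | NP |
| $\le d$ | trees with $\le\ell$ leaves | superpoly | poly | iff NL/poly ⊆ NC¹ | NL |
| any | trees with $\le\ell$ leaves | superpoly | poly | iff NL/poly ⊆ NC¹ | LOGCFL |
| $\le d$ | trees; treewidth $\le t$ | superpoly | poly | iff LOGCFL/poly ⊆ NC¹ | LOGCFL |
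| $\le d$ | all | exp | exp | iff NP/poly ⊆ NC¹ | NP |
| any | trees; treewidth $\le t$; all | exp | exp | iff NP/poly ⊆ NC¹ | NP |

Here 'superpoly' and 'exp' mean that the class contains OMQs of size polynomial in $n$ that require rewritings of size $n^{\Omega(\log n)}$ and $2^{n^{\Omega(1)}}$, respectively. NC¹ is the non-uniform class of functions with polynomial-size formulas.

The proof in [5], whose succinctness part is surveyed in [19], goes from OMQs to tree-witness hypergraphs and then to hypergraph programs. Six theorems compare classes of these programs with standard models of computation. The one for LOGCFL needs a depth reduction with Huffman codes. A separate pushdown algorithm answers bounded-leaf OMQs.

Later, Bienvenu et al. [4] constructed NDL-rewritings for the three tractable classes directly, with the extra property that they can be evaluated in optimal complexity. This gives another proof of some of the upper bounds. It keeps the depth reduction and relies on the earlier papers for the size lower bounds.

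### 1.3 Results

We give a new proof of all of Theorem 1. It has three main ingredients.

- A *switch* of five atoms encodes any binary constraint network as an OMQ of depth 2, merely subdividing its graph (Theorem 11). Paths, trees and arbitrary graphs then give the lower bounds for NL, LOGCFL and NP at once.
- Two rules describe how a query maps to labelled nulls (Lemma 2). They replace the pushdown algorithm.
- For bounded-leaf CQs, polynomially many words of the canonical model suffice, whatever the ontology (Lemma 3). So one rewriting serves for both bounded depth and boundedly many leaves.

Hypergraph programs are not used, and the NDL and LOGCFL bounds need no depth reduction. The results we assume are the basic facts on canonical models in Section 2 and the classical theorems stated in Section 4.

Several ideas are borrowed. Labelling variables by words comes from [6, 5, 4], and our foldings are a variant of tree witnesses [18]. The use of one-element data instances is from [15], and the link between depth 1 and 2-SAT is from [16]. The switch combines two devices from [5, Sections 5.3 and 5.4]: a query path can oscillate between two levels of nulls, and a position on a path can record a label. Satisfiability of a network, as a monotone function of its tables, is the CSP-SAT function of Göös and Pitassi [10]. Other debts are noted where they arise.

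Section 2 contains the definitions. Section 3 turns OMQs into networks, Section 4 determines the complexity of networks, and Section 5 turns networks into OMQs. Sections 6 and 7 deduce the two halves of Theorem 1.

## 2 OWL 2 QL ontology-mediated queries and rewritings

A *role* $\varrho(x,y)$ is $\top$, $P(x,y)$ or $P^-(x,y)=P(y,x)$. A *concept* $\tau(x)$ is $\top$, $A(x)$ or $\exists y\,\varrho(x,y)$; we abbreviate the last to $\exists\varrho(x)$. An *ontology* $\mathcal T$ is a finite set of universally quantified axioms of the forms

$$\tau\to\tau',\quad \varrho\to\varrho',\quad \varrho(x,x),\quad \tau\land\tau'\to\bot,\quad \varrho\land\varrho'\to\bot,\quad \varrho(x,x)\to\bot .$$

A *data instance* $\mathcal A$ is a non-empty finite set of unary and binary ground atoms. We also view it as a structure on its set $\mathsf{ind}(\mathcal A)$ of constants.

A *CQ* is a formula $q(\boldsymbol x)=\exists\boldsymbol y\,\varphi$, where $\varphi$ is a conjunction of constant-free atoms. The $\boldsymbol x$ are its *answer variables*. Its *graph* joins two distinct variables if they occur in a common atom. Trees, leaves and treewidth refer to this graph, and $q$ is *linear* if the graph is a path. For a set $C$ of vertices, $\partial C$ denotes the set of its neighbours outside $C$.

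*Answering* an OMQ $Q=(\mathcal T,q)$ means deciding whether $\mathcal T,\mathcal A\models q(\boldsymbol a)$, with $Q$, $\mathcal A$ and $\boldsymbol a$ as input. A constant-free query $q'$ is a *rewriting* of $Q$ if

$$\mathcal T,\mathcal A\models q(\boldsymbol a)\iff\mathcal A\models q'(\boldsymbol a)$$

for all $\mathcal A$ and all $\boldsymbol a$ in $\mathsf{ind}(\mathcal A)$. An FO-rewriting is any first-order formula with equality. A PE-rewriting has an existential prefix and a matrix built with $\land$ and $\lor$; it is $\Pi_4$ if the matrix has the form ${\land}{\lor}{\land}{\lor}$. Empty conjunctions and disjunctions are allowed. An NDL-rewriting is a nonrecursive set of Horn clauses with a goal predicate. As in [5], all variables range over $\mathsf{ind}(\mathcal A)$, so clauses need not be safe.

We make three routine simplifications, in this order.

1. *No axiom contains $\bot$.* Let $\mathcal T^+$ consist of the other axioms. Then $\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff $\mathcal T^+,\mathcal A$ entails either $q(\boldsymbol a)$ or the existential closure of $\psi$, for some axiom $\psi\to\bot$. These *consistency queries* are linear CQs with at most three variables, so every class in Theorem 1 admits them.
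2. *No role is universal.* If $\mathcal T\models\forall xy\,P(x,y)$, we delete the $P$-atoms from $q$ and replace $P$ by $\top$ in $\mathcal T$. We then simplify $\exists\top$ to $\top$ and drop trivial axioms.
3. *The CQ is connected.* Otherwise we treat its components separately and take the conjunction.

Call a role $\varrho$ *reflexive* if $\mathcal T\models\varrho(x,x)$. The *letters* are the non-reflexive roles $P,P^-$ with $P$ in $\mathcal T$. A *word* is a sequence of letters, possibly the empty one $\varepsilon$, in which $\sigma$ may follow $\varrho$ only if $\mathcal T\models\exists\varrho^-\to\exists\sigma$ and $\mathcal T\not\models\varrho^-\to\sigma$. The ontology has *depth at most $d$* if it has no reflexive role and no word longer than $d$. This agrees with the definition in [5].

The words form a tree-shaped structure $\mathcal W$ in which exactly the following atoms hold:

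- $A(w\varrho)$, if $\mathcal T\models\exists\varrho^-\to A$;
- $\sigma(w,w\varrho)$, if $\mathcal T\models\varrho\to\sigma$;
- $P(w\varrho,w\varrho)$, if $P$ is reflexive.

The *canonical model* $\mathcal C_{\mathcal T,\mathcal A}$ consists of the constants $a=a\varepsilon$ and the *nulls* $aw$, where $w$ begins with a letter $\varrho$ such that $\mathcal T,\mathcal A\models\exists\varrho(a)$. An atom on constants holds in it iff $\mathcal T,\mathcal A$ entails that atom. An atom involving a null holds iff its arguments begin with the same constant and it holds of their words in $\mathcal W$.

We use three standard facts [8, 2]; see [4, Section 2] for this presentation.

- **(F1)** $\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff some homomorphism $q\to\mathcal C_{\mathcal T,\mathcal A}$ sends $\boldsymbol x$ to $\boldsymbol a$.
- **(F2)** For a concept or role $S$, let $S^*$ be the disjunction of all concepts, respectively roles, that imply $S$ under $\mathcal T$, together with equality if $S$ is reflexive. Then $\mathcal T,\mathcal A\models S(\boldsymbol a)$ iff $\mathcal A\models S^*(\boldsymbol a)$.
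- **(F3)** Entailment of axioms, and of ground concepts and roles, is decidable in NL.

## 3 OMQ rewritings as constraint networks

### 3.1 Foldings

A *task* is a triple $(C,X,\varrho)$, where $C$ is a non-empty connected set of quantified variables, $X\subseteq\partial C$, and $\varrho$ is a letter. A *folding* for the task is a map that sends

- $C$ to words beginning with $\varrho$,
- $X$ to $\varrho$, and
- $\partial C\setminus X$ to $\varepsilon$,

and under which every atom with a variable in $C$ holds in $\mathcal W$. We derive tasks by two rules.

**Place.** Let $z\in C$. Suppose the atoms that contain $z$ and no other variable of $C$ hold in $\mathcal W$ when $X\cup\{z\}$ is sent to $\varrho$ and $\partial C\setminus X$ to $\varepsilon$. Then derive $(C,X,\varrho)$ from the tasks $(C',(X\cup\{z\})\cap\partial C',\varrho)$, where $C'$ ranges over the components of $C\setminus\{z\}$.

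**Descend.** If $\varrho\sigma$ is a word, derive $(C,\partial C,\varrho)$ from $(C,\emptyset,\sigma)$.

**Lemma 2.** *A task has a folding iff it is derivable. In that case it has a derivation tree of size $O(|q||\mathcal T|)$ and a folding with words of length $O(|q||\mathcal T|)$.*

*Proof.* The rules are sound. For Place, unite the foldings of the premises with the map described in the rule. For Descend, prefix every word with $\varrho$.

Conversely, take a folding and argue by induction on the total length of the words on $C$. If some $z\in C$ is sent to $\varrho$, the folding restricts to foldings for the premises of Place. Otherwise, since $C$ is connected, all its words begin with the same $\varrho\sigma$. No neighbour of $C$ can then be sent to $\varepsilon$, so $X=\partial C$. Deleting the first letter of every word gives a folding for $(C,\emptyset,\sigma)$.

A derivation places each variable of $C$ exactly once. In a smallest derivation, consecutive descents use distinct letters $\sigma$, so at most $2|\mathcal T|$ descents occur in a row. Each descent lengthens words by one. Both bounds follow. ∎

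Following [5], call a set $\Omega\ni\varepsilon$ of words *fundamental* for $Q$ if the homomorphism in (F1), whenever it exists, can be chosen to use only elements $aw$ with $w\in\Omega$.

**Lemma 3.** *(i) For every OMQ, the words of length $O(|q||\mathcal T|)$ form a fundamental set.*

*(ii) Fix $d$ and $\ell$. If $\mathcal T$ has depth at most $d$, or $q$ is a tree with at most $\ell$ leaves, then a fundamental set can be computed in polynomial time.*

*Proof.* Fix one folding for each task $(C,\emptyset,\varrho)$ that has any. We claim that $\varepsilon$ and the words of these foldings form a fundamental set.

Let $h$ be a homomorphism, and let $C$ be a component of the set of variables that $h$ sends to nulls. All of $h(C)$ lies in the subtree of a single null $a\varrho$, and $h$ sends $\partial C$ to $a$. So $(C,\emptyset,\varrho)$ has a folding. Redefine $h$ on $C$ as the fixed folding prefixed with $a$. No atom joins two such components, so doing this for all of them gives a homomorphism. This proves the claim, and (i) follows by Lemma 2.

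In (ii), bounded depth leaves only polynomially many words altogether. In a tree with at most $\ell$ leaves, a connected set $C$ is determined by its own leaves, of which there are at most $\ell$. Also, $|\partial C|\le\ell$. So there are polynomially many tasks. We apply the two rules until no new task appears, recording one folding for each. ∎

### 3.2 The network of an OMQ

A *network* $\mathcal N$ consists of a connected graph $G=(V,E)$, a finite non-empty set $D_v$ of *labels* for each vertex $v$, and formulas called *entries*. There is a unary entry $e_v(i)$ for each $i\in D_v$. There is a binary entry $e_{uv}(i,j)=e_{vu}(j,i)$ for each edge $uv$ and all $i\in D_u$, $j\in D_v$. We put

$$\mathsf{Sat}(\mathcal N)=\bigvee_{\lambda\in\prod_v D_v}\Big(\bigwedge_{v\in V}e_v(\lambda(v))\land\bigwedge_{uv\in E}e_{uv}(\lambda(u),\lambda(v))\Big).\tag{1}$$

This is a monotone Boolean function of the entries. The *size* of $\mathcal N$ is its number of entries.

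Let $\Omega$ be a finite fundamental set for $Q$. The network $\mathcal N_Q$ lives on the graph of $q$ and has $\Omega$ as every label set. Write $q_z$ for the atoms whose only variable is $z$, and $q_{zz'}$ for those containing both ends of an edge $zz'$. The entries are as follows.

- $e_z(\varepsilon)$ and $e_{zz'}(\varepsilon,\varepsilon)$ are the conjunctions of the $S^*$ for $S$ in $q_z$ and in $q_{zz'}$, respectively.
- $e_z(w)=(\exists\varrho)^*(z)$ if $w$ begins with $\varrho$, the variable $z$ is quantified, and $q_z$ holds of $w$ in $\mathcal W$.
- $e_{zz'}(w,w')=(z=z')$ if $(w,w')\ne(\varepsilon,\varepsilon)$ and $q_{zz'}$ holds of $w,w'$ in $\mathcal W$.
- All other entries are $\bot$.

If $\mathcal T$ has depth at most 1, we also define a network $\mathcal B_Q$ on the same graph with just two labels, 0 ('constant') and 1 ('null'). Its entries $e_z(0)$ and $e_{zz'}(0,0)$ are those for $\varepsilon$ above. The others are

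$$e_{zz'}(0,1)=e_{zz'}(1,0)=\top,\qquad e_{zz'}(1,1)=\bot,\qquad e_z(1)=\bigwedge_{z'\in\partial\{z\}}(z=z')\land\bigvee_\varrho(\exists\varrho)^*(z).$$

Here $\varrho$ ranges over the letters for which $(\{z\},\emptyset,\varrho)$ is a task with a folding. There are none if $z$ is an answer variable.

**Proposition 4.** *The formula $\exists\boldsymbol y\,\mathsf{Sat}(\mathcal N_Q)$ is a rewriting of $Q$. If $\mathcal T$ has depth at most 1, so is $\exists\boldsymbol y\,\mathsf{Sat}(\mathcal B_Q)$.*

*Proof.* Let $g$ assign constants to the variables, and let $\lambda$ be a labelling. By (F2) and the definition of $\mathcal C_{\mathcal T,\mathcal A}$, the entries of $\mathcal N_Q$ selected by $\lambda$ hold under $g$ iff $z\mapsto g(z)\lambda(z)$ is a homomorphism sending the answer variables to constants. As $\Omega$ is fundamental, the first claim follows.

At depth 1, adjacent variables cannot both receive non-empty words. So, once the variables sent to nulls are known, their letters can be chosen independently. The entry $e_z(1)$ makes this choice for $z$. ∎

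**Lemma 5.** *For either network, a Boolean formula, monotone formula or monotone circuit computing $\mathsf{Sat}$ from the entries can be converted in polynomial time into an FO-, PE- or NDL-rewriting, respectively.*

*Proof.* For formulas, substitute the entries and prefix $\exists\boldsymbol y$. In the monotone case, rename the quantified variables inside the entries apart and move their quantifiers to the front.

For circuits, first expand the entries down to concepts, roles and equalities. Give each gate a predicate whose arguments are all the variables of $q$. An and-gate needs one clause, and an or-gate one clause per input. A concept or role is the body of a single clause. An equality is a clause with an empty body and a repeated variable in its head. A last clause projects the output predicate to $\boldsymbol x$. ∎

## 4 Networks and circuit complexity

Let $\mathrm{Reach}_n$ be directed $s$–$t$ reachability on $n$ vertices, and let $\mathrm{Clique}_{n,k}$ be the $k$-clique function. Both have edge variables $p_{ij}$. We use the usual descriptions of the non-uniform classes, as in [5].

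- NL/poly consists of the functions obtained from $\mathrm{Reach}$ of polynomial size by substituting literals and constants.
- LOGCFL/poly is given by polynomial-size, logarithmic-depth circuits over literals, with binary and-gates and unbounded or-gates.
- NP/poly is given by polynomial-size formulas $\exists\boldsymbol r\,\psi(\boldsymbol p,\boldsymbol r)$ with $\psi$ in CNF.

For languages in NL, LOGCFL and NP, these descriptions can be produced in logarithmic space. For LOGCFL this is due to Venkateswaran [23]. We also need the following results.

- NL is closed under complement [13, 22]. So a nondeterministic logspace machine can decide NL questions as subroutines. We call these *NL tests*.
- A language is in LOGCFL iff some alternating logspace machine accepts it with accepting computation trees of polynomial size [21].
- For fixed $t$, a tree decomposition of width at most $t$ can be found in polynomial time if one exists [7].
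- Monotone formulas for $\mathrm{Reach}_n$ have size $n^{\Omega(\log n)}$ [14].
- Monotone circuits for $\mathrm{Clique}_{n,k}$ with $k=\lfloor\sqrt n\rfloor$ have size $2^{\Omega(\sqrt k)}$ [1].

To *evaluate* a network is to compute (1), given the graph, the label sets and one bit for each entry.

### 4.1 Upper bounds

The next proof uses the standard decomposition of constraint problems by conditioning; see, e.g., [9]. Storing a component by means of its separator follows [12].

**Lemma 6.** *Fix $t$ and $\ell$.*

*(i) For networks of treewidth at most $t$, the function $\mathsf{Sat}$ has polynomial-size monotone circuits, and evaluation is in LOGCFL.*

*(ii) If, in addition, each vertex has two labels, then $\mathsf{Sat}$ has polynomial-size monotone formulas.*

*(iii) Networks on trees with at most $\ell$ leaves can be evaluated in NL.*

*The circuits and formulas can be constructed in polynomial time.*

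*Proof.* Let $n=|V|$. For a connected set $C$ and a labelling $f$ of $\partial C$, let $\mathsf{Ext}(C,f)$ say that $f$ extends to $C$ so that all selected entries involving a vertex of $C$ are true. Then $\mathsf{Sat}=\mathsf{Ext}(V,\emptyset)$. For any *pivot* $z\in C$,

$$\mathsf{Ext}(C,f)=\bigvee_{i\in D_z}\Big(e_z(i)\land\bigwedge_{y\in\partial C,\ yz\in E}e_{yz}(f(y),i)\land\bigwedge_{C'}\mathsf{Ext}(C',f_i|_{\partial C'})\Big),\tag{2}$$

where $f_i$ extends $f$ by $z\mapsto i$, and $C'$ ranges over the components of $C\setminus\{z\}$. If the pivot depends only on $C$, then exactly $n$ sets $C$ arise, one for each pivot.

(i) Root a tree decomposition of width at most $t$. As pivot, choose a vertex $z\in C$ whose highest bag $B$ is closest to the root. The bags meeting $C$ form a subtree with root $B$, and every $y\in\partial C$ occurs in one of them. Also, $y$ was the pivot of a superset of $C$, so its highest bag is no deeper than $B$. Hence $y\in B$, and so $|\partial C|\le t$. Only polynomially many pairs $(C,f)$ arise, and (2) is the required circuit.

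To evaluate a network, an alternating machine guesses $z$ and $i$, checks the entries in (2), and branches universally over the $C'$. It rejects if some $|\partial C'|>t$. It stores $C$ as $\partial C$ together with one member of $C$, so membership in $C$ is an NL test. The space used is logarithmic. An accepting tree has $n$ pivots, and hence polynomial size.

(ii) For any $C$, take a lowest bag $B$ whose subtree contains more than half of $C$. Every component of $C\setminus B$ has at most $|C|/2$ vertices. Choose pivots from $B$ for as long as the current set meets $B$, and then repeat with the current set. The recursion has depth $h\le(t+1)(\log_2n+1)$. When (2) is unfolded into a formula, each set $C$ is copied at most $2^h=n^{O(t)}$ times.

(iii) Root the tree and guess the labels level by level, checking the entries on the way. Only two levels are stored at a time, and each has at most $\ell$ vertices. ∎

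**Lemma 7.** *Consider networks in which every label set is $\{0,1\}$.*

*(i) Monotone circuits for $\mathsf{Sat}$ can be constructed in polynomial time, and evaluation is in NL.*

*(ii) Suppose the graph is a tree with $n$ vertices and all entries $e_{uv}(0,1)$ and $e_{uv}(1,0)$ are $\top$. Then $\mathsf{Sat}$ is a conjunction of $n^2$ disjunctions of entries, constructible in polynomial time.*

*Proof.* (i) The false entries define a 2-CNF. Its implication graph has an arc $(u,i)\to(v,1-j)$ when $e_{uv}(i,j)$ is false, and an arc $(v,i)\to(v,1-i)$ when $e_v(i)$ is false. The 2-CNF is unsatisfiable iff some $(v,0)$ and $(v,1)$ are reachable from each other [3]. This is an NL test. By repeated squaring, it also has a polynomial-size monotone circuit in the negated entries. Exchanging $\land$ with $\lor$ and 0 with 1 gives a monotone circuit for $\mathsf{Sat}$ in the entries.

(ii) Exchange the names of the labels on one side of the bipartition of the tree. All entries $e_{uv}(0,0)$ and $e_{uv}(1,1)$ are now $\top$. The conditions on the set of vertices labelled 1 are then these:

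- it contains each $v$ with $e_v(0)$ false;
- it avoids each $v$ with $e_v(1)$ false;
- it is closed under the arcs $u\to v$ with $e_{uv}(1,0)$ false.

Such a set exists iff no path of these arcs leads from a required vertex to a forbidden one. Thus

$$\mathsf{Sat}=\bigwedge_{v_0\dots v_k}\Big(e_{v_0}(0)\lor\bigvee_{i=1}^ke_{v_{i-1}v_i}(1,0)\lor e_{v_k}(1)\Big),$$

where the conjunction is over the $n^2$ directed simple paths of the tree, including those with $k=0$. ∎

### 4.2 Hard networks

Call a network *plain* if it has at least one edge, its label sets are pairwise disjoint, and all its unary entries are $\top$. Any network with an edge can be made plain: rename the labels and conjoin each unary entry to the binary entries that involve its label.

**Lemma 8.** *(i) $\mathrm{Reach}_n$ and $\mathrm{Clique}_{n,k}$ are of the form $\mathsf{Sat}(\mathcal N)$ for polynomial-size plain networks whose entries are variables or constants. For $\mathrm{Reach}_n$, the graph is a path.*

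*(ii) Every function in NL/poly, LOGCFL/poly or NP/poly is of the form $\mathsf{Sat}(\mathcal N)$ for a polynomial-size plain network with constant-size entries. The graph is a path, a complete binary tree or a complete graph, respectively. Evaluating plain networks on these graphs is hard for NL, LOGCFL and NP, respectively.*

*Proof.* We describe the networks before they are made plain. Unary entries that are not mentioned are $\top$.

(i) Use the labels $1,\dots,n$, and put $e_{uv}(i,j)=p_{ij}$ for $i\ne j$. For Clique, take the complete graph on $k$ vertices and $e_{uv}(i,i)=\bot$. For Reach, take a path with $n$ vertices, with $u$ preceding $v$, and $e_{uv}(i,i)=\top$. Unary entries force the first label to be $s$ and the last to be $t$.

(ii) The case of NL/poly follows from (i).

For LOGCFL/poly we use proof trees, as in [23, 11]. Take the complete binary tree whose height is the depth of the circuit, with the gates as labels. The root must carry the output gate. A vertex labelled $g$ allows its left (right) child to carry

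- the left (right) input of $g$, if $g$ is an and-gate;
- any input of $g$, if $g$ is an or-gate;
- $g$ itself, if $g$ is a literal.

At a leaf, the unary entry of a literal is that literal, and that of any other gate is $\bot$. By induction on $h$, a gate of depth at most $h$ outputs 1 iff it labels the root of some satisfying labelling of a subtree of height $h$.

For NP/poly we use Karp's reduction to Clique. Take the complete graph on the clauses of $\psi$, and let the labels of a clause be its literals. A binary entry is $\bot$ for complementary literals and $\top$ otherwise. The unary entry of a literal over $\boldsymbol p$ is that literal.

All three constructions work in logarithmic space, which gives the hardness claims. ∎

## 5 Networks as OMQs

A Boolean OMQ *computes* $f(p_1,\dots,p_m)$ if there are a data instance $\mathcal A_0$ and further distinct atoms $\gamma_1,\dots,\gamma_m$, all over a single constant $a$, such that

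$$\mathcal T,\ \mathcal A_0\cup\{\gamma_i\mid p_i=1\}\models q\iff f(p_1,\dots,p_m)=1 .$$

**Lemma 9** (cf. [15]). *If $Q$ computes $f$, then an FO-, PE- or NDL-rewriting of $Q$ of size $s$ yields, respectively, a formula, monotone formula or monotone circuit for $f$ of size $O(s)$.*

*Proof.* On a one-element domain, quantifiers can be erased and equalities are true. Each data atom becomes a variable $p_i$ or a constant. In a datalog program, each predicate becomes an or-gate over its data atom and the bodies of its clauses, and each body becomes an and-gate. ∎

All our ontologies are built in the same way. A *diagram* $H$ is a finite acyclic digraph with a root $r$, whose other nodes carry sets of unary predicates and whose arcs carry sets of roles. Its ontology $\mathcal T_H$ uses fresh predicates $N_b$ and $F_{bc}$. For each arc $b\to c$, it has the axioms

$$N_b\to\exists F_{bc},\qquad \exists F_{bc}^-\to N_c,\qquad F_{bc}\to\varrho,\qquad N_c\to A,$$

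where $\varrho$ ranges over the roles on the arc and $A$ over the predicates on $c$.

The *unravelling* of $H$ is the tree of paths from $r$, with the trivial path called $a$. A path satisfies the predicates on its last node, and the roles on an arc hold from parent to child. Thus $P$ on an arc permits a $P$-step down, and $P^-$ permits a $P$-step up. We again call the elements other than $a$ nulls.

**Lemma 10.** *Let $\mathcal A$ have the single constant $a$, and let $N_r(a)$ be its only atom with a fresh predicate. Then $\mathcal T_H,\mathcal A\models q$ iff $q$ holds in the union of $\mathcal A$ and the unravelling. If all paths in $H$ have at most $d\ge1$ arcs, then $\mathcal T_H$ has depth at most $d$.*

*Proof.* With the evident interpretation of the fresh predicates, the union is a model of $\mathcal T_H$ and $\mathcal A$. It maps homomorphically, level by level, into every other model. This proves the first claim.

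No role is reflexive. In a word, $F_{bc}$ can be followed only by some $F_{cc'}$ or by a role on an arc leaving $c$. No other letter can be followed by anything. This proves the second claim. ∎

In the next two theorems, $\mathcal N$ is a plain network whose binary entries are distinct variables. Orient its edges arbitrarily, and write $p_{ij}$ for $e_{uv}(i,j)$ when the edge goes from $u$ to $v$. The data consist of $N_r(a)$ and the atoms $A_{ij}(a)$ with $p_{ij}=1$.

### 5.1 Ontologies of depth 2

**Theorem 11.** *The function $\mathsf{Sat}(\mathcal N)$ is computed by a polynomial-size OMQ with an ontology of depth 2 and a CQ whose graph is a subdivision of the graph of $\mathcal N$.*

*Proof.* The diagram has a branch $r\to c_i\to d_i$ for each label $i$.

- The arc $r\to c_i$ carries $P_i$.
- The arc $c_i\to d_i$ carries $R^-$ and all the $P_j$.
- The node $d_i$ carries all the $A_{jk}$, and also $B_v$ for the vertex $v$ with $i\in D_v$.

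The *switch* for $p_{ij}$ is the linear CQ

$$\mathsf{sw}_{ij}(x,x')=\exists y\,z\,y'\,\big(R(x,y)\land P_i(y,z)\land A_{ij}(z)\land P_j(y',z)\land R(x',y')\big).$$

Its $R$-atoms force $(x,y)=(d_k,c_k)$ and $(x',y')=(d_l,c_l)$ for some $k$ and $l$. The variable $z$ is a common neighbour of $c_k$ and $c_l$, so either $z=d_k=d_l$ or $z=a$. Hence

$$\mathsf{sw}_{ij}(d_k,d_l)\ \text{ holds}\iff k=l,\ \text{ or }\ (k,l)=(i,j)\text{ and }p_{ij}=1.\tag{3}$$

The query has an atom $B_v(x_v)$ for each vertex $v$. These atoms force $x_v=d_{\lambda(v)}$ for some labelling $\lambda$. For each edge from $u$ to $v$, we join $x_u$ to $x_v$ by a chain of the switches $\mathsf{sw}_{ij}$ with $(i,j)\in D_u\times D_v$, in any order.

By (3), each switch in the chain either keeps the label or changes it from one in $D_u$ to one in $D_v$. These sets are disjoint, so exactly one change must occur. The chain therefore holds iff $p_{\lambda(u)\lambda(v)}=1$. ∎

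### 5.2 Tree-shaped CQs

As in [17, 15], we let the ontology generate all assignments, and let each branch of a star-shaped query test one constraint.

**Theorem 12.** *The function $\mathsf{Sat}(\mathcal N)$ is computed by an OMQ with a tree-shaped CQ, which can be constructed in logarithmic space.*

*Proof.* Let $V=\{1,\dots,n\}$. The diagram has layers $\{r\},D_1,\dots,D_n,\{c\}$, with all arcs from each layer to the next. The node $c$ carries $B$, and every node other than $r$ carries all the $A_{ij}$. For each entry $p_{ij}$, with $i\in D_u$ and $j\in D_v$, every arc carries $R_{ij}^-$. The arcs leaving $(D_u\cup D_v)\setminus\{i,j\}$ also carry $R_{ij}$.

The query has a centre $x$ with the atom $B(x)$. For each $p_{ij}$, it has a path of $n+1$ atoms $R_{ij}$ leading from $x$ to a variable that must satisfy $A_{ij}$.

The possible images of $x$ are the leaves of the unravelling, which correspond to labellings $\lambda$. If $\lambda$ selects both $i$ and $j$, no $R_{ij}$-step leads down from its branch. The path must then climb to $a$, and it requires $p_{ij}=1$. Otherwise the path can climb to a null from which an $R_{ij}$-step leads down. It can then alternate between that null and its child, ending where $A_{ij}$ holds. So the query holds iff some $\lambda$ selects only true entries. ∎

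### 5.3 Ontologies of depth 1

**Theorem 13.** *The dual function $\neg\mathrm{Reach}_n(\neg\boldsymbol p)$ is computed by a polynomial-size OMQ with an ontology of depth 1.*

*Proof.* The diagram is a single arc $r\to c$. It carries $R$, all the $P_{ij}$ and all their inverses, and $c$ carries $B$. The data consist of $N_r(a)$, $R(a,a)$ and the atoms $P_{ij}(a,a)$ with $p_{ij}=1$. The query is the existential closure of

$$N_r(x_s)\land B(x_t)\land\bigwedge_{i\ne j}\big(P_{ij}(x_i,y_{ij})\land R(y_{ij},x_j)\big).$$

If $x_i=c$, the value $y_{ij}=a$ works. If $x_i=x_j=a$, the value $y_{ij}=c$ works. If $x_i=a$ and $x_j=c$, then $y_{ij}$ must be $a$, which works iff $p_{ij}=1$.

So the query holds iff some set of vertices contains $s$, avoids $t$, and has $p_{ij}=1$ on every arc leaving it. This says that no $s$–$t$ path consists of arcs with $p_{ij}=0$. ∎

## 6 The size of OMQ rewritings

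We now prove the PE, NDL and FO columns of Theorem 1. Upper bounds pass to subclasses and lower bounds to superclasses, so we treat only the extreme cases.

### 6.1 Polynomial rewritings

Suppose that both depth and treewidth are bounded, or that $q$ is a tree with boundedly many leaves. By Lemma 3(ii), $\mathcal N_Q$ can be built in polynomial time. Lemmas 6(i) and 5 then give an NDL-rewriting.

For depth 1 we apply Lemma 5 to $\mathcal B_Q$. Lemma 7(i) gives an NDL-rewriting for every CQ, and Lemma 6(ii) gives a PE-rewriting for bounded treewidth. For trees, Lemma 7(ii) gives a $\Pi_4$-rewriting, because every entry of $\mathcal B_Q$ has the form ${\land}{\lor}$.

The consistency queries of Section 2 do not spoil the $\Pi_4$ form. For each of them, (1) is a disjunction of at most eight formulas of the form ${\land}{\lor}$. We add these disjuncts to every top-level conjunct.

All these constructions take polynomial time.

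### 6.2 Lower bounds

Apply Theorem 11 to the path network for Reach from Lemma 8(i), first treating its entries as distinct variables. We obtain OMQs of depth 2 with linear CQs. By Lemma 9, a PE-rewriting of size $s$ gives a monotone formula of size $O(s)$ for $\mathsf{Sat}$. Substituting the entries gives one for $\mathrm{Reach}_n$. Hence $s=n^{\Omega(\log n)}$.

Theorem 13 gives the same bound for depth 1 and arbitrary CQs, since a function and its dual have the same monotone formula size.

Now apply Theorems 11 and 12 to the network for Clique. We obtain OMQs of depth 2, and OMQs with tree-shaped CQs, whose PE- and NDL-rewritings yield monotone circuits for Clique. These rewritings therefore have size $2^{n^{\Omega(1)}}$.

### 6.3 First-order rewritings

Suppose a class has polynomial-size FO-rewritings. By Lemma 9, the functions computed by its polynomial-size OMQs are in NC¹. So are the functions obtained from them by substituting constant-size formulas. By Lemma 8(ii), these include

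- all of NL/poly, for depth 2 and linear CQs (Theorem 11);
- all of LOGCFL/poly, for depth 2 and trees (Theorem 11);
- all of NP/poly, for depth 2 and arbitrary CQs (Theorem 11), and for arbitrary depth and trees (Theorem 12).

For depth 1 and arbitrary CQs, Theorem 13 puts Reach in NC¹, and so NL/poly ⊆ NC¹.

Conversely, suppose a class of networks can be evaluated in $\mathsf K$, and $\mathsf K/\mathrm{poly}\subseteq\mathrm{NC}^1$. Then the evaluation problem has polynomial-size formulas. Fixing the bits that describe the graph and the labels gives such formulas for $\mathsf{Sat}$, and Lemma 5 turns them into FO-rewritings. This applies to

- $\mathcal B_Q$ for depth 1, with $\mathsf K=\mathrm{NL}$ (Lemma 7(i));
- $\mathcal N_Q$ for boundedly many leaves, with $\mathsf K=\mathrm{NL}$ (Lemmas 3(ii) and 6(iii));
- $\mathcal N_Q$ for bounded depth and treewidth, with $\mathsf K=\mathrm{LOGCFL}$ (Lemmas 3(ii) and 6(i)).

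For an arbitrary OMQ, take the fundamental set of Lemma 3(i). The network $\mathcal N_Q$ may be exponentially large, but its entries come from a polynomial list of formulas: $\bot$, $z=z'$, $(\exists\varrho)^*(z)$, $e_z(\varepsilon)$ and $e_{zz'}(\varepsilon,\varepsilon)$. Given $Q$ and truth values for this list, $\mathsf{Sat}(\mathcal N_Q)$ can be decided in NP by guessing a labelling. If NP/poly ⊆ NC¹, this problem has polynomial-size formulas. We fix the bits describing $Q$, substitute the listed formulas and prefix $\exists\boldsymbol y$. ∎

## 7 Combined complexity of OMQ answering

It remains to prove the last column of Theorem 1. The simplifications in Section 2 need only logarithmic space and NL tests, so they are available to all the machines below.

### 7.1 Upper bounds

Answering is in NP by Lemma 3(i): we guess a homomorphism with words of polynomial length.

For bounded depth, the elements of $\mathcal C_{\mathcal T,\mathcal A}$ have names of logarithmic length. Use them as the labels of a network on the graph of $q$. Its entries say whether the relevant atoms hold and whether the answer variables have the prescribed values. Each entry is an NL test by (F3). Lemma 6 gives membership in LOGCFL for bounded treewidth, and in NL for boundedly many leaves.

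Now let $\mathcal T$ be arbitrary, and let $q$ be a tree with at most $\ell$ leaves. Consider a connected set $C$ and a map $f\colon\partial C\to\mathsf{ind}(\mathcal A)$. Call $(C,f)$ *good* if $f$ extends to a map into $\mathcal C_{\mathcal T,\mathcal A}$ that satisfies all atoms with a variable in $C$ and gives the answer variables in $C$ their prescribed values. Such an extension either sends some variable of $C$ to a constant or sends all of $C$ to nulls. So $(C,f)$ is good iff one of the following holds.

1. Some $z\in C$ can be sent to a constant $b$, the prescribed one if $z$ is an answer variable, subject to two conditions. The atoms that contain $z$ and no other variable of $C$ hold. Each component $C'$ of $C\setminus\{z\}$ is good with the restriction of $f\cup\{z\mapsto b\}$ to $\partial C'$.
2. There are $b$ and $\varrho$ such that $f$ takes no value other than $b$, we have $\mathcal T,\mathcal A\models\exists\varrho(b)$, and $(C,\emptyset,\varrho)$ is a derivable task.

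An alternating machine starts with the set of all variables, follows these two cases, and then follows the rules of Lemma 2. Each $C$ is given by its at most $\ell$ leaves, and $|\partial C|\le\ell$, so logarithmic space suffices. All side conditions are checked by NL tests. In an accepting tree, each variable is chosen in case 1 at most once, and the derivations in case 2 can be taken of polynomial size. Thus answering is in LOGCFL.

### 7.2 Lower bounds

Take a plain network with Boolean values as entries. Form the CQ with an atom $R_{uv}(x_u,x_v)$ for each edge. Form the data instance with a fact $R_{uv}(i,j)$ for each true entry, adding an irrelevant fact to make it non-empty. The CQ holds in the data iff the network is satisfiable. By Lemma 8(ii), even with the empty ontology, answering is NL-hard for linear CQs, LOGCFL-hard for trees, and NP-hard in general. Theorem 12 gives NP-hardness for trees with arbitrary ontologies.

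The last case is LOGCFL-hardness for linear CQs with arbitrary ontologies. As in [6, 5], we walk around a tree. Take a plain network with Boolean entries on a complete binary tree with root $v_0$. The nodes of the diagram are $r$ and all the labels. Its arcs are

- $r\to i$, carrying $R_{v_0}$, for each $i\in D_{v_0}$;
- $i\to j$, carrying $R_v$, whenever $v$ is a child of $u$ and $e_{uv}(i,j)$ is true.

Put $\pi(v)=R_vR_v^-$ for a leaf, and $\pi(v)=R_v\,\pi(v')\,\pi(v'')\,R_v^-$ for a vertex with children $v'$ and $v''$. The query is the path spelling $\pi(v_0)$, and the data instance is $\{N_r(a)\}$. All of this can be constructed in logarithmic space.

In the unravelling, an $R_v$-step leads to a child and an $R_v^-$-step to the unique parent. By induction on $v$, a walk spelling $\pi(v)$ ends where it starts. By the same induction, a first step to a node labelled $j$ can be completed to such a walk iff $j$ extends to a satisfying labelling of the subtree of $v$. By Lemma 10, the query is entailed iff the network is satisfiable. This completes the proof of Theorem 1. ∎

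## 8 Conclusions and open problems

From depth 2 on, the succinctness of bounded-depth OMQs is governed by constraint networks on graphs of the same shape. Depth 1 leaves only two labels per variable. Unbounded depth adds nothing for bounded-leaf CQs, since they have few connected subqueries, but it lets a tree simulate an arbitrary network.

We have not reproved the results of [5] on hypergraph programs and tree witnesses themselves, which are of independent interest. Nor do we claim that our NDL-rewritings can be evaluated as efficiently as those of [4].

Our size lower bounds use role inclusions, and the switch depends on one arc carrying many roles. They therefore say nothing about the question, raised in [5], of the size of rewritings for ontologies without role inclusions.
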